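\documentclass[reqno,12pt]{amsart}
\usepackage{amssymb,mathtools,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{remark}[theorem]{Remark}
\def\P{{\mathbb P}}
\def\R{{\mathbb R}}
\def\E{{\mathbb E}}
\def\M{{\mathcal M}}
\def\RR{{\mathcal R}}
\def\e{\varepsilon}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\sgn}{sgn}

\title[Gradient blow-up for HJB equations with stable noise]{Gradient blow-up for HJB equations with cylindrical stable L\'evy noise and locally Lipschitz Hamiltonians}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Hamilton-Jacobi-Bellman equations, cylindrical stable L\'evy processes, gradient estimates, blow-up, couplings}

\begin{document}

\begin{abstract}
Bondi, Gozzi, Priola and Zabczyk solved an HJB equation in a Hilbert space with diagonal cylindrical $\alpha$-stable noise, $1<\alpha<2$, and a Lipschitz Hamiltonian. Under their hypotheses on the linear part, we determine when the Hamiltonian can be any function of the gradient that is Lipschitz on bounded sets. For bounded continuous running costs and $C^1_b$ initial data, mild solutions with bounded gradient always exist on every finite horizon if and only if an explicit series converges. For the one-dimensional heat equation this means $\alpha>4/3$. If the series diverges, a smooth Hamiltonian makes the gradient blow up in finite time from the zero initial datum. The proof identifies, within a factor two, the best gradient bound that is independent of the Hamiltonian. The example is necessarily neither concave nor convex: for concave or convex Hamiltonians we prove global existence without the extra condition.
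\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Consider the controlled stochastic equation
\[
dX_s=(AX_s+F(X_s))ds+w_sds+dZ_s
\]
in a real separable Hilbert space $H$. The operator $A$ is diagonal in an orthonormal basis, $Ae_n=-\gamma_ne_n$, the drift $F$ is bounded, and $Z=\sum_n\beta_nZ^ne_n$, where the $Z^n$ are independent symmetric $\alpha$-stable processes, $\alpha\in(1,2)$. For a running cost $g(X_s)+\ell(w_s)$ and a final cost $h$, dynamic programming leads to the mild Hamilton-Jacobi-Bellman equation
\begin{equation}\label{hjb}
u(t,\cdot)=P_th+\int_0^tP_{t-s}\big[K(Du(s,\cdot))+\langle F,Du(s,\cdot)\rangle+g\big]ds .
\end{equation}
Here $P$ is the Ornstein-Uhlenbeck (OU) semigroup associated with $A$ and $Z$, and $K(p)=\inf_w\{\langle w,p\rangle+\ell(w)\}$. When two players act on the drift, $K$ need not be concave. As is customary in the theory of mild solutions \cite{CDP,FGS}, we call \eqref{hjb} an HJB equation for any $K$.

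Bondi, Gozzi, Priola and Zabczyk \cite{BGPZ} take $\ell(w)=|w|^2/2$ with the constraint $|w|\le R$. Under Hypothesis \ref{hyp} below they obtain a unique solution with $\|Du(t,\cdot)\|_0\le Ct^{-\gamma}$. Their proof works for every globally Lipschitz $K$, and their constant $C$ depends on the Lipschitz constant of $K$.

For Gaussian noise, the theory was extended to locally Lipschitz Hamiltonians under various assumptions on the data; see \cite{G96,MR}. There is a good reason to expect the size of $K$ to be irrelevant. For $\partial_tu=\Delta u+K(Du)+g$ in $\R^d$, doubling the variables, or equivalently coupling by reflection, gives a gradient bound that depends neither on $K$ nor on $d$; see \cite{IL,AC,PP}. We show that this principle fails for cylindrical stable noise, and we find how far the existence theorem of \cite{BGPZ} extends to Hamiltonians that are only Lipschitz on bounded sets.

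Assume Hypothesis \ref{hyp} and put
\begin{equation}\label{lam}
\lambda_n(t)=\frac1{\beta_n}\Big(\frac{\alpha\gamma_n}{e^{\alpha\gamma_nt}-1}\Big)^{1/\alpha},\qquad
\kappa_n=\frac{\gamma_n^{1/\alpha-1}}{\beta_n}.
\end{equation}
The number $\lambda_n(t)$ is the smoothing rate of $P_t$ in the direction $e_n$. We take $h\in C^1_b(H)$, $g\in C_b(H)$, $F\in C_b(H;H)$, and look for \emph{regular} solutions, for which $u$ and $Du$ are bounded and continuous on $[0,T]\times H$. There are three results.

\begin{enumerate}[(1)]
\item Let $F=0$. The supremum of $\|Du(t,\cdot)\|_0$ over all Lipschitz $K$ and all data with $0\le h\le a$, $0\le g\le b$ lies between $q_0\Theta/2$ and $q_0\Theta$, where $q_0=\Gamma(1+1/\alpha)/\pi$ and
\begin{equation}\label{Theta}
\Theta=\Theta(t,a,b)=\Big(\sum_{n\ge1}\Big(a\lambda_n(t)+b\int_0^t\lambda_n(s)ds\Big)^2\Big)^{1/2}
\end{equation}
(Theorem \ref{thmA}). So a Hilbert--Schmidt norm replaces the operator norm of the linear theory.
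\item Equation \eqref{hjb} has a regular solution on every $[0,T]$, for all data and all $K$ that are Lipschitz on bounded sets, if and only if
\begin{equation}\label{HS}
\sum_{n\ge1}\kappa_n^2<\infty .
\end{equation}
If \eqref{HS} fails, the gradient can blow up in finite time with $K$ smooth, $F=0$, $h=0$ and $g$ arbitrarily small (Theorem \ref{thmB}).
\item If $K$ is concave or convex, and Lipschitz on bounded sets, condition \eqref{HS} is not needed (Theorem \ref{thmC}). This covers $K(p)=-|p|^2/2$, the Hamiltonian of \cite{BGPZ} with $R=\infty$.
\end{enumerate}

For the Dirichlet heat equation on $(0,1)$ with $\beta_n=1$, Hypothesis \ref{hyp} holds for all $\alpha\in(1,2)$, with $\gamma=1/\alpha$. By (1), the best rate that is uniform in $K$, for $g=0$ and $t\le1$, is $t^{-1/\alpha-1/4}$ instead of $t^{-1/\alpha}$. Since $\kappa_n^2$ is a multiple of $n^{4/\alpha-4}$, blow-up is possible exactly when $\alpha\le4/3$.

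The reason is that the coordinates of $Z$ jump one at a time. Two copies of the process that are adapted to a common filtration can therefore correlate at most two coordinates at once. Their distance at time $t$ is then governed by $\sum_n\lambda_n(t)|x_n-y_n|$, whereas the total variation distance is governed by the corresponding $\ell^2$ norm. We show that solutions of \eqref{hjb} can detect the larger distance.

The observation about simultaneous jumps was used by Connor and Jacka \cite{CJ} for the random walk on the hypercube. The duality between adapted couplings and functions generated by maxima, minima, truncated constants and expectations comes from the theory of bisimulation metrics \cite{DGJP,BW}. Our work consists in performing these operations with one autonomous Hamiltonian, in estimating the resulting distance, and in turning the estimate into blow-up. The upper bound in (1) is the classical one-dimensional reflection argument, cf.\ \cite{AC}. The proof of (3) combines doubling of variables with a Bernstein-type quantity; see \cite{CDV} for the Bernstein method for nonlocal equations.

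Lipschitz estimates for nonlocal Hamilton--Jacobi equations in $\R^d$ can be found in \cite{BCCI} and, for coercive superlinear Hamiltonians, in \cite{CLLT}. They do not address the dependence on $d$. The closest negative result that we know is due to Dolera and Priola \cite{DP}. It concerns a linear Gaussian equation at the critical scaling, which corresponds to $\gamma=1$. Here $\gamma<1$, the linear estimates hold, and the obstruction is nonlinear.

\begin{remark}
The Hamiltonian in (2) is not that of a one-player control problem, and we have no explicit bound on its growth. Results (2) and (3) concern regular solutions with $h\in C_b^1(H)$. We do not treat merely continuous $h$, nor verification theorems.
\end{remark}

\section{Preliminary material}

\subsection{On the OU semigroup}
We normalize $\E e^{irZ^n_t}=e^{-t|r|^\alpha}$. The following assumptions of \cite{PZ,BGPZ} are in force throughout.

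\begin{hypothesis}\label{hyp}
The operator $A$ is self-adjoint, and:
\begin{enumerate}[(i)]
\item $Ae_n=-\gamma_ne_n$ with $\gamma_n>0$ and $\gamma_n\to\infty$;
\item $\beta_n\ge\bar C\gamma_n^{1/\alpha-\gamma}$ for some $\bar C>0$ and $\gamma\in[1/\alpha,1)$;
\item $\sum_n\beta_n^\alpha/\gamma_n<\infty$.
\end{enumerate}
\end{hypothesis}

We write $x_n=\langle x,e_n\rangle$, $\|\cdot\|_0$ for the supremum norm, and $\osc\phi=\sup\phi-\inf\phi$. For a finite set $I$ we identify $\R^I$ with the span of $(e_i)_{i\in I}$ and denote the projection by $x_I$. A function is \emph{cylindrical} if it depends on finitely many coordinates.

We have $P_t\phi(x)=\E\phi(e^{tA}x+\xi(t))$, where $\xi(t)$ is $H$-valued and tends to $0$ in probability as $t\to0$. The coordinates $\xi_n(t)$ are independent and have the law of $e^{-\gamma_nt}\zeta/\lambda_n(t)$, where $\zeta=Z^1_1$. By \cite[Theorem 4.14]{PZ} and \cite[Section 2.1 and proof of Theorem 4.3]{BGPZ}, for $\phi\in C_b(H)$,
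\begin{equation}\label{grad}
\|DP_t\phi\|_0\le Ct^{-\gamma}\|\phi\|_0,\qquad [DP_t\phi]_{\rm Lip}\le Ct^{-2\gamma}\|\phi\|_0 .
\end{equation}
Moreover, $\langle DP_t\phi(x),v\rangle$ is the expectation of $\phi(e^{tA}x+\xi(t))$ times a weight that does not depend on $\phi$ and has $L^2$ norm at most $Ct^{-\gamma}|v|$. If $\phi\in C^1_b(H)$, then $DP_t\phi=e^{tA}P_tD\phi$.

The density $q$ of $\zeta$ is even, decreasing on $[0,\infty)$ and comparable to $(1+|r|)^{-1-\alpha}$, and $q(0)=q_0$; see \cite{Sato}. Hence, for $\tau\le1$,
\begin{equation}\label{mom}
\E|\xi_n(\tau)|\le C_n\tau^{1/\alpha},\qquad \E\min\{|\xi_n(\tau)|,|\xi_n(\tau)|^2\}\le C_n\tau .
\end{equation}
Let $\Pi^n$ be the OU semigroup of the $n$-th coordinate. The total variation distance between its laws at time $t$, for starting points that differ by $r$, is
\begin{equation}\label{TV}
\Delta_n(t,r)=\P\big(|\zeta|<\lambda_n(t)|r|/2\big)\le q_0\lambda_n(t)|r| .
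\end{equation}
Finally, $\lambda_n$ is decreasing and
\begin{equation}\label{kap}
\int_0^t\lambda_n(s)ds=\kappa_n\int_0^{\gamma_nt}\Big(\frac{\alpha}{e^{\alpha s}-1}\Big)^{1/\alpha}ds .
\end{equation}
The last integral has a finite positive limit as $n\to\infty$.

\subsection{Regular mild solutions}
A \emph{source} on $[0,T]$ is a bounded function that is continuous on each of finitely many strips $]t_j,t_{j+1}]\times H$ covering $]0,T]\times H$. For a regular function $u$ and a source $f$ we write $\M u=f$ if
\[
u(t)=P_tu(0)+\int_0^tP_{t-s}f(s)ds,\quad t\in[0,T],
\]
where $u(t)=u(t,\cdot)$. We use the same notation on other time intervals.

\begin{lemma}\label{basic}
Let $K\colon H\to\R$ be Lipschitz, $h\in C^1_b(H)$, and let $f$ be a source.
\begin{enumerate}[(i)]
\item There is a unique regular solution $u=u^{K,h,f}$ of $\M u=K(Du)+f$, $u(0)=h$. The same holds after adding a term $\langle F,Du\rangle$ with $F\in C_b(H;H)$, or a term $\vartheta(u-v)$ with $\vartheta$ bounded and Lipschitz and $v$ regular.
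\item $\|Du^{K,h,f}-Du^{K,h,f'}\|_0\le C\|f-f'\|_0$, where $C$ depends on $K$ and $T$ but not on $h,f,f'$.
\item Let $K,h$ and the uniformly bounded sources $f_k,f$ depend on a fixed finite set of coordinates. If $f_k(s)\to f(s)$ pointwise for a.e.\ $s$, then $Du^{K,h,f_k}\to Du^{K,h,f}$ pointwise.
\item Let $E\subset H$ be a finite-dimensional subspace. If $h$ and $f(s)$ depend only on the projections onto $E$ and $e^{sA}E$, respectively, then $u(s)$ depends only on the projection onto $e^{sA}E$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use the map of \cite[Theorem 4.2]{BGPZ}. By \eqref{grad}, it is a contraction on regular functions for the norm $\sup_te^{-ct}(\|u(t)\|_0+\|Du(t)\|_0)$, with $c$ large. This gives (i) and (ii). Property (iii) holds for each Picard iterate by dominated convergence in the derivative formula, and the iterates converge uniformly in $k$. Property (iv) is also inherited from the iterates, because $\langle e^{sA}v,e^{(t-s)A}x\rangle=\langle e^{tA}v,x\rangle$.
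\end{proof}

If $K$ is only Lipschitz on bounded sets, every regular solution also solves the equation with a Lipschitz truncation of $K$. Thus \eqref{hjb} has a unique maximal solution, which is regular on $[0,t]$ for all $t<T^*$. If $T^*<\infty$, then $\|Du(t)\|_0\to\infty$ as $t\uparrow T^*$.

\begin{lemma}\label{max}
Let $W$ be regular and cylindrical, with $\M W=f$ and $W(0)\le0$. If $f\le L|DW|$ on $\{W>0\}$ for some constant $L$, then $W\le0$.
\end{lemma}
\begin{proof}
Work in the coordinates on which $W$ depends, and let $\Psi(x)=(1+|x|^2)^{1/2}$. By Taylor's formula, symmetry and \eqref{mom}, $P_\tau\Psi\le\Psi+C\tau$ for $\tau\le1$. If the claim fails, then for small $\e$ the function $W-\e(\Psi+(C+L+1)t)$ has a positive maximum at some $(t,x)$ with $t>0$. At this point $W>0$ and $|DW|\le\e$. Moreover,
\[
\tau f(t,x)+o(\tau)=W(t,x)-P_\tau W(t-\tau)(x)\ge\e(L+1)\tau .
\]
This contradicts $f(t,x)\le L\e$.
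\end{proof}

In particular, the comparison principle holds for regular cylindrical sub- and supersolutions when $K$ is Lipschitz. The next expansion does not require cylindrical data.

\begin{lemma}\label{step}
Let $u=u^{K,h,f}$ and $t_0>0$. The maps $Du(t)$, $t\in[t_0,T]$, have a common modulus of continuity and take values in a common compact set. As $\tau\to0$, uniformly in $x$ and $t\in[t_0,T-\tau]$,
\[
u(t+\tau)=P_\tau\big[u(t)+\tau K(Du(t))\big]+\int_0^\tau P_{\tau-s}f(t+s)ds+o(\tau).
\]
\end{lemma}
\begin{proof}
For $\e<t_0$ we have $Du(t)=DP_\e u(t-\e)+O(\e^{1-\gamma})$. The first term is Lipschitz by \eqref{grad}. It takes values in the image of a fixed ball under the compact operator $e^{\e A}$. This proves the first assertion. Consequently, uniformly as $s\to0$,
\[
Du(t+s,x)=e^{sA}\E Du(t,e^{sA}x+\xi(s))+O(s^{1-\gamma})=Du(t,e^{sA}x)+o(1).
\]
Likewise $P_s[K(Du(t))](x)=K(Du(t,e^{sA}x))+o(1)$. Hence $K(Du(t+s))=P_s[K(Du(t))]+o(1)$, and we insert this in the equation on $[t,t+\tau]$.
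\end{proof}

\section{Gradient estimates independent of the Hamiltonian}

\subsection{The upper bound}

\begin{lemma}\label{upper}
For $u=u^{K,h,f}$, $t>0$ and every $n$,
\[
\|\partial_nu(t)\|_0\le q_0\Big(\lambda_n(t)\osc h+\int_0^t\lambda_n(t-s)\osc f(s)\,ds\Big).
\]
\end{lemma}
\begin{proof}
Call a bounded odd function $\omega$ a modulus for $\phi$ if $|\phi(x+re_n)-\phi(x-re_n)|\le\omega(r)$ for all $x$ and $r>0$. In this case $\Pi^n_\tau\omega$ is a modulus for $P_\tau\phi$. Indeed, let $k$ be the density of $\xi_n(\tau)$ and $r'=e^{-\gamma_n\tau}r$. Conditionally on the other coordinates of $\xi(\tau)$, the increment of $P_\tau\phi$ has the form
\[
\int_0^\infty[\phi(x'+ye_n)-\phi(x'-ye_n)]\,[k(y-r')-k(y+r')]\,dy .
\]
The second factor is nonnegative, and its integral against $\omega$ is $\Pi^n_\tau\omega(r)$.

Let $t\ge t_0>0$, $v=u(t,\cdot+re_n)-u(t,\cdot-re_n)$ and $L=[K]_{\rm Lip}$. By the uniform continuity of $Du$, we have $|v|+L\tau|Dv|\le\|v\|_0+o(\tau)$, uniformly in $r$ and $t$. So if $\omega$ is a modulus for $u(t)$, then $\omega+o(\tau)\sgn$ is a modulus for $u(t)+\tau K(Du(t))$. By Lemma \ref{step}, $u(t+\tau)$ has the modulus
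\[
\Pi^n_\tau\omega+\int_0^\tau\osc f(t+s)\,\Pi^n_{\tau-s}\sgn\,ds+o(\tau)\sgn .
\]
We iterate from the modulus $(\osc h+Ct_0)\sgn$ of $u(t_0)$, and let $\tau\to0$ and then $t_0\to0$. Since $\Pi^n_s\sgn(r)=\Delta_n(s,2r)$ for $r>0$, the claim follows from \eqref{TV}.
\end{proof}

\subsection{Gates and circuits}
Fix a finite set $I$ of indices and $a,b\ge0$, and put $M_t=a+bt$. We use the coordinates outside $I$ to perform operations on functions of $x_I$.

A \emph{gate} consists of two indices $n,m\notin I$ with $\gamma_n<\gamma_m$, times $0<t'<t''$, numbers $\e,\Lambda>0$, $c\ge0$, and a sign. Its \emph{variable} is
\[
z(s,x)=\e\big(e^{-\gamma_n(s-t')}x_n+e^{-\gamma_m(s-t')}x_m\big).
\]
Its Hamiltonian is $k(p)$ or $-k(-p)$, according to the sign, where
\[
k(p)=\Lambda\big(\min\{p_n-c\e,\ p_n-p_m,\ p_m-\varrho p_n\}\big)^+,\quad \varrho=e^{-(\gamma_m-\gamma_n)(t''-t')}.
\]
The direction of $Dz(s)=e^{sA}Dz(0)$ records the time $s$, and
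\begin{equation}\label{closed}
k(rDz(s))=0\quad\text{for all } r\in\R,\ s\notin\,]t',t''[.
\end{equation}

A \emph{circuit of length $t$} is a triple $(K,h,f)$ with the following properties. The Hamiltonian $K$ is the sum of those of finitely many gates, with disjoint pairs of indices and with $t''\le t$. The datum $h\in C^1_b(H)$ satisfies $0\le h\le a$ and is a function of $x_I$ and of the gate variables at time $0$. The source $f$ on $[0,t]$ satisfies $0\le f\le b$, and $f(s)$ is a function of $x_I$ and of the gate variables at time $s$.

By Lemma \ref{basic}(iv), the solution $u=u^{K,h,f}$ at time $s$ is a function of the same variables. By \eqref{closed}, each gate contributes to $K(Du(s))$ only when $t'<s<t''$. By comparison, $0\le u(s)\le M_s$.

Let $\RR_t$ be the set of $\phi\in C(\R^I;[0,M_t])$ with the following property: for every $\delta>0$ and every finite set $J$, some circuit of length $t$, whose gates avoid $J$, satisfies
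\[
|u(t,x)-\phi(x_I)|\le\delta\quad\text{for } |x|\le1/\delta .
\]
Clearly $\RR_0=C(\R^I;[0,a])$. The set $\RR_t$ is closed under locally uniform limits and contains the constants in $[0,M_t]$. It is invariant under $\phi\mapsto M_t-\phi$, as one sees by changing the signs of all gates and replacing $(h,f)$ by $(a-h,b-f)$. Furthermore,
\begin{equation}\label{evol}
\phi\in\RR_t,\ \psi\in C(\R^I;[0,b])\quad\Longrightarrow\quad P_\tau(\phi+\tau\psi)\in\RR_{t+\tau}.
\end{equation}
To see this, prolong a circuit by $f(t+s)=P_s\psi$. No gate acts after time $t$, so $u(t+\tau)=P_\tau u(t)+\tau P_\tau\psi$. The approximation on balls follows from the tightness of the law of $\xi(\tau)$.

\begin{lemma}\label{gate}
If $t>0$, $c\ge0$ and $\phi_0,\phi_1\in\RR_t$, then $\max\{\phi_0,\phi_1-c\}\in\RR_t$.
\end{lemma}
\begin{proof}
Fix $\delta\in(0,1/4)$ and a finite set $J$. Choose circuits $(K_i,h_i,f_i)$, $i=0,1$, that approximate $\phi_i$ within $\delta$ on $\{|x|\le1/\delta\}$. We require that their gates avoid $J$ and that the two circuits have no gate index in common. Let $u_i$ be the solutions, and put
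\[
L_0=\max_i\|Du_i\|_0,\qquad C_1=b+L_0[K_0+K_1]_{\rm Lip}.
\]
Add a gate with positive sign, new indices $n,m\notin J$, the given $c$, and times $t''=t$, $t'=t-\eta$. The parameters $\eta,\e,1/\Lambda$ will be taken small in this order.

Choose smooth functions $\theta_i\colon\R\to[0,1]$ with $\theta_0=1$ on $(-\infty,1/4]$, $\theta_0=0$ on $[1/2,\infty)$, $\theta_1=0$ on $(-\infty,1-\delta]$ and $\theta_1=1$ on $[1,\infty)$. Then
\[
K=K_0+K_1+k,\quad h=\sum_i\theta_i(z(0,\cdot))h_i,\quad f(s)=\sum_i\theta_i(z(s,\cdot))f_i(s)
\]
is a circuit. Let $u$ be its solution.

\emph{Step 1: the interval $[0,t']$.} Here $k(Du)=0$. For $y\in\R$, let $u^y$ be the solution with Hamiltonian $K_0+K_1$ and with $\theta_i(z)$ replaced by the constants $\theta_i(y)$. Take $\vartheta\in C^1_b(\R)$ with $\min\{1,|r|\}\le\vartheta(r)\le\e+|r|$. The data of $u$ and $u^y$ differ by at most $C\vartheta(z-y)$, where $C$ does not depend on $\e$ or $y$. Define $B$ by
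\[
\M B=C\vartheta(z-y),\qquad B(0)=C\vartheta(z(0,\cdot)-y).
\]
The function $B$ depends only on $x_n,x_m$, and $K_0+K_1$ does not depend on $p_n,p_m$. So comparison gives $|u-u^y|\le B$. We have
\[
z\big(s,e^{(t'-s)A}x+\xi(t'-s)\big)=z(t',x)+z(s,\xi(t'-s)),
\]
and the last term is $O(\e)$ in $L^1$. Hence $B(t',x)\le C'\e$ when $y=z(t',x)$, uniformly in $x$.

If $\theta_1(y)=0$, then $u^y$ does not depend on the gates of $K_1$, so $K_1(Du^y)=0$. By comparison $u^y\le u_0$, with equality if $\theta_0(y)=1$. The same holds with $0$ and $1$ exchanged. Write $U_i=u_i(t')$ and $z'=z(t',\cdot)$. For small $\e$ we obtain
\begin{equation}\label{tprime}
\begin{aligned}
u(t')&\le U_0+\delta\ \text{ if } z'\le1-\delta,&\quad u(t')&\le U_1+\delta\ \text{ if } z'\ge1-\delta,\\
u(t')&\ge U_0-\delta\ \text{ if } z'\le1/4,& u(t')&\ge U_1-\delta\ \text{ if } z'\ge1 .
\end{aligned}
\end{equation}

\emph{Step 2: barriers on $[t',t]$.} Let $U=\max\{U_0,U_1-c\}$. Choose a smooth $L_0$-Lipschitz function $\tilde U$ of the same coordinates with $U\le\tilde U\le U+\delta$. Take $\psi\in C_b^1(\R)$ with $\psi\ge0$, $0\le\psi'\le c$, $\psi(0)\le c\delta$ and $\psi(1-\delta)\ge c(1-\delta)$. Put
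\[
\overline u(s)=P_{s-t'}[\tilde U+\psi(z')]+(1+c)\delta+C_1(s-t').
\]
Since $\partial_n\overline u\le c\e$, we have $k(D\overline u)=0$. Thus $\overline u$ is a supersolution, and $u\le\overline u$ by \eqref{tprime}.

Next take monotone smooth functions $\chi_i\colon\R\to[0,M_t]$ such that $\chi_0=0$ on $(-\infty,1/8]$, $\chi_0=M_t$ on $[1/4,\infty)$, $\chi_1=M_t$ on $(-\infty,1]$ and $\chi_1=0$ on $[1+\delta,\infty)$. Let $\varsigma$ be smooth and nondecreasing, with $\varsigma(t')=0$, $\varsigma(t)=1+2\delta$, and with $\varsigma'$ compactly supported in $]t',t[$. With $c'=ce^{\gamma_n\eta}$, put
\begin{align*}
\underline u_0(s)&=P_{s-t'}[U_0-\chi_0(z')]-\delta-C_1(s-t'),\\
\underline u_1(s)&=P_{s-t'}[U_1-\chi_1(z'+\varsigma(s))]-c'\varsigma(s)-\delta-C_1(s-t').
\end{align*}
Both lie below $u$ at time $t'$, by \eqref{tprime} and $u\ge0$. The first is a subsolution because $k\ge0$.

For the second, let $r=-P_{s-t'}[\chi_1'(z'+\varsigma(s))]\ge0$. Then $\M\underline u_1=\varsigma'(r-c')-C_1$, and the $(n,m)$-components of $D\underline u_1$ are those of $rDz(s)$. Suppose that $s$ is in the support of $\varsigma'$ and $r>c'$. Then each of the three entries in the definition of $k$ is at least $\mu(r-c')$, for some $\mu>0$ independent of $\Lambda$. So $\varsigma'(r-c')\le k(D\underline u_1)$ everywhere once $\Lambda\mu\ge\max\varsigma'$. Thus $\underline u_1$ is a subsolution, and $u\ge\max\{\underline u_0,\underline u_1\}$.

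\emph{Step 3: the value at time $t$.} For small $\eta$ we have $C_1\eta\le\delta$, $c'\le c+\delta$ and $|P_\eta U_i-u_i(t)|\le\delta$. Since the $U_i$ are $L_0$-Lipschitz and cylindrical, \eqref{mom} also gives
\[
|P_\eta U-\max\{P_\eta U_0,P_\eta U_1-c\}|\le\delta .
\]
As $\e\to0$, $z'(e^{\eta A}x+\xi(\eta))\to0$ in probability, uniformly for $|x|\le1/\delta$. Hence the terms with $\psi,\chi_0,\chi_1$ in the barriers at time $t$ converge to $\psi(0),0,0$. Therefore
\[
|u(t)-\max\{u_0(t),u_1(t)-c\}|\le C\delta\quad\text{on }\{|x|\le1/\delta\},
\]
where $C$ depends only on $c$. As $\delta$ is arbitrary, the lemma follows.
\end{proof}

Define a pseudo-distance on $\R^I$ by
\[
d_t(x,y)=\sup_{\phi\in\RR_t}(\phi(x)-\phi(y)).
\]
Then $d_0=a1_{\{x\ne y\}}$. For $t>0$, $d_t$ is continuous by Lemma \ref{upper}. A \emph{$\tau$-coupling from $(x,y)$} is a pair $X=e^{\tau A}x+\xi$, $Y=e^{\tau A}y+\xi'$ in $\R^I$, where $\xi$ and $\xi'$ both have the law of $\xi(\tau)_I$.

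\begin{lemma}\label{dual}
For $t\ge0$, $\tau>0$ and $x,y\in\R^I$,
\[
d_{t+\tau}(x,y)\ge\inf\E\,d_t(X,Y)+b\tau\max_{i\in I}\Delta_i(\tau,x_i-y_i),
\]
where the infimum is over all $\tau$-couplings from $(x,y)$.
\end{lemma}
\begin{proof}
Let $t>0$. By Lemma \ref{gate} and symmetry, $\RR_t$ is also closed under $\min\{\phi_0,\phi_1+c\}$, $c\ge0$. We claim that $\RR_t$ contains every $\phi\colon\R^I\to[0,M_t]$ that is $1$-Lipschitz for $d_t$.

Take two points with $\phi(x)\ge\phi(y)$, and $\psi\in\RR_t$ with $\psi(x)-\psi(y)\ge\phi(x)-\phi(y)-\delta$. The truncation of $\psi-\psi(y)+\phi(y)$ to the interval $[\phi(y),\phi(x)]$ belongs to $\RR_t$. It is within $\delta$ of $\phi$ at $x$ and $y$. A lattice of continuous functions that approximates $\phi$ at every pair of points approximates it uniformly on compact sets, by the lattice form of the Stone--Weierstrass theorem. This proves the claim.

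The Kantorovich--Rubinstein duality \cite[Theorem 5.10]{Vi} now gives
\[
\sup_{\phi\in\RR_t}\big(P_\tau\phi(x)-P_\tau\phi(y)\big)=\inf\E\,d_t(X,Y).
\]
For $t=0$ this identity is the coupling formula for total variation. We conclude by \eqref{evol}, optimizing separately over $\phi$ and $\psi$.
\end{proof}

\subsection{The lower bound}
For $r>0$ and $v\in\R^I$ put
\[
G(r,v)=\prod_{i\in I}\big(1-\Delta_i(r,v_i)\big)^{1/2}.
\]
The exponent $1/2$ reflects the fact that at most two coordinates of a coupling jump together. The next lemma is where $\alpha<2$ is essential, since it gives $1/2+1/\alpha>1$.

\begin{lemma}\label{prod}
Let $0<r_0<r_1$. There is a constant $C$ such that, for $r\in[r_0,r_1]$, $\tau\le1$, and every $\tau$-coupling from any $(x,y)$,
\[
\E\,G(r,X-Y)\le G(r+\tau,x-y)+C\tau^{1/2+1/\alpha}.
\]
\end{lemma}
\begin{proof}
Define $s_i>0$ and the random variables $\e_i$ by
\[
s_i=\big(1-\Delta_i(r+\tau,x_i-y_i)\big)^{1/2},\qquad s_i+\e_i=\big(1-\Delta_i(r,X_i-Y_i)\big)^{1/2}.
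\]
The semigroup property and the convexity of total variation give $\E\Delta_i(r,X_i-Y_i)\ge\Delta_i(r+\tau,x_i-y_i)$. With $\eta_i=\e_i/s_i$, this reads
\begin{equation}\label{super}
\E[\eta_i+\eta_i^2/2]\le0 .
\end{equation}

Let $\e_{(j)}$ be the $j$-th largest of the numbers $|\e_i|$, and zero if $j>|I|$. Expand the product $\prod_i(s_i+\e_i)$. The quadratic term containing the two largest $|\e_i|$ is at most $\frac12(\prod_is_i)\sum_i\eta_i^2$. Every other term of degree at least two is at most $\e_{(1)}\e_{(3)}$, since all factors have modulus at most one. Hence
\begin{equation}\label{expand}
G(r,X-Y)\le\Big(\prod_is_i\Big)\Big(1+\sum_i(\eta_i+\eta_i^2/2)\Big)+2^{|I|}\e_{(1)}\e_{(3)} .
\end{equation}

By the two-sided bound on $q$, the derivative of $\sigma\mapsto\P(|\zeta|\ge\sigma)^{1/2}$ is $O((1+\sigma)^{-1})$. Also $\lambda_i(r+\tau)=(1+O(\tau))e^{-\gamma_i\tau}\lambda_i(r)$. Therefore, uniformly in $x,y$,
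\[
|\e_i|\le C(\nu_i+\nu_i'+\tau),\qquad \nu_i=\min\{1,|\xi_i|\},\quad \nu'_i=\min\{1,|\xi'_i|\}.
\]
By \eqref{mom}, $\E\e_{(1)}^2\le C\tau$. Among any three indices, one is neither the first maximizer of $\nu$ nor that of $\nu'$. So $\e_{(3)}\le C(\nu_{(2)}+\nu'_{(2)}+\tau)$. By independence of the coordinates of $\xi$,
\[
\E\nu_{(2)}^2\le\sum_{i<j}\E\nu_i\,\E\nu_j\le C\tau^{2/\alpha},
\]
and the same holds for $\nu'$. The Cauchy--Schwarz inequality gives $\E\e_{(1)}\e_{(3)}\le C\tau^{1/2+1/\alpha}$. We take expectations in \eqref{expand} and use \eqref{super}.
\end{proof}

\begin{lemma}\label{lower}
For $t>0$ and any finite set $J$, the supremum of $\|Du(t)\|_0$ over circuits of length $t$ whose gates avoid $J$ is at least
\[
\frac{q_0}2\Big(\sum_{i\in I}\Theta_i^2\Big)^{1/2},\qquad \Theta_i=a\lambda_i(t)+b\int_0^t\lambda_i(s)ds .
\]
\end{lemma}
\begin{proof}
Fix $r_0>0$, let $\tau=t/N$, and put
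\[
\Phi_s(v)=a\big(1-G(s+r_0,v)\big)+b\int_0^s\big(1-G(r+r_0,v)\big)dr .
\]
We have $d_0(x,y)\ge\Phi_0(x-y)$. For $r\ge r_0$, $1-G(r,v)\le C|v|$. As $\tau\to0$, $\Delta_i(\tau,\cdot)\to1$ uniformly away from $0$. Hence
\[
\max_i\Delta_i(\tau,v_i)\ge1-G(r,v)-o(1),
\]
uniformly in $v$ and $r\ge r_0$. Together with Lemma \ref{prod}, this shows that
\[
\E\Phi_s(X-Y)+b\tau\max_i\Delta_i(\tau,x_i-y_i)\ge\Phi_{s+\tau}(x-y)-o(\tau),
\]
uniformly in $s\le t$, in $x,y$ and in the coupling. By Lemma \ref{dual} and induction, $d_t(x,y)\ge\Phi_t(x-y)-No(\tau)$. Letting $N\to\infty$ and then $r_0\to0$, we get
\[
d_t(v,0)\ge a(1-G(t,v))+b\int_0^t(1-G(r,v))dr .
\]
As $\sigma\downarrow0$, $(1-G(r,\sigma v))/\sigma\to\frac{q_0}2\sum_i\lambda_i(r)|v_i|$. Take $v_i=\Theta_i$. By Fatou's lemma, $\liminf_{\sigma\downarrow0} d_t(\sigma v,0)/\sigma\ge\frac{q_0}2|v|^2$. The definition of $d_t$ yields the claim.
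\end{proof}

It remains to remove the time dependence of the source. We do so by using one more coordinate as a clock.

\begin{lemma}\label{clock}
Let $K$ be Lipschitz, $h\in C^1_b(H)$, $g_0\in C_b(H)$, and let $f$ be a source on $[0,t]$ with values in an interval containing $0$. Assume that all four are cylindrical. For every $\delta>0$ there is a uniformly continuous cylindrical $g\colon H\to\R$, with values in the same interval, such that
\[
\|Du^{K,h,g_0+g}(t)\|_0\ge\|Du^{K,h,g_0+f}(t)\|_0-\delta .
\]
\end{lemma}
\begin{proof}
Let $J$ be the set of coordinates involved. Multiplying by cutoffs and using Lemma \ref{basic}(iii), we may assume that $f$ is continuous with compact support in $]0,t[\times\R^J$. Extend it by zero. Take $j\notin J$, and put
\[
g_N(x)=f\big(\gamma_j^{-1}\log(x_j/N),x\big)\ \text{ if } x_j>0,\qquad g_N(x)=0\ \text{ otherwise}.
\]
The translation $x\mapsto x+Ne^{\gamma_js}e_j$ follows the backward flow of $A$, so it preserves the mild equation. Thus $u^{K,h,g_0+g_N}(s,x+Ne^{\gamma_js}e_j)$ is the solution with datum $h$ and source $g_0(x)+g_N(x+Ne^{\gamma_js}e_j)$. This source converges pointwise to $g_0+f$ as $N\to\infty$. We apply Lemma \ref{basic}(iii) again.
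\end{proof}

\begin{theorem}\label{thmA}
Let $t>0$ and $a,b\ge0$, and let $\Theta\in[0,\infty]$ be given by \eqref{Theta}. Then
\[
\frac{q_0}2\,\Theta\le\sup_{K,h,g}\|Du^{K,h,g}(t)\|_0\le q_0\,\Theta .
\]
The supremum is over all Lipschitz $K$, all $h\in C_b^1(H)$ with $0\le h\le a$, and all $g\in C_b(H)$ with $0\le g\le b$. The lower bound already holds for cylindrical $K,h,g$.
\end{theorem}
\begin{proof}
The upper bound is Lemma \ref{upper}. The lower bound follows from Lemmas \ref{lower} and \ref{clock}, as $I$ increases to $\mathbb N$.
\end{proof}

\section{Global solutions and blow-up for the HJB equation}

Theorem \ref{thmA} involves a different Hamiltonian for each size of the gradient. To obtain a single example, we let a large gradient switch on a new circuit, which produces a larger one. Call a pair $(K,g)$ \emph{elementary} if both functions are cylindrical, $K$ is smooth with bounded derivatives of all positive orders, and $g$ is bounded and uniformly continuous.

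\begin{lemma}\label{double}
Suppose that \eqref{HS} fails. Let $T,\rho,b>0$, and let $(K,g)$ be elementary with $\|Du^{K,0,g}(T)\|_0>3\rho$. Then there is an elementary pair $(K',g')$ such that
\[
K'=K\text{ on }\{|p|\le\rho\},\quad\|g'-g\|_0\le2b,\quad\|Du^{K',0,g'}(T)\|_0>6\rho .
\]
\end{lemma}
\begin{proof}
Let $u=u^{K,0,g}$, and let $J$ be the set of coordinates of $K$ and $g$. Choose $\tau\in(0,T)$ and a ball $O\subset\R^J$ with center $x^0$ such that $|Du|>3\rho$ on $[T-\tau,T]\times O$. Take a smooth $\psi\colon\R^J\to[0,1]$ with $\psi(x^0)=0$ and $\psi=1$ outside $O$. By Dynkin's formula, $\M\psi$ is bounded and continuous. We decrease $\tau$ so that
\begin{equation}\label{small}
3\tau\big(\|\M\psi\|_0+[K]_{\rm Lip}\|D\psi\|_0\big)\le1,\qquad 3b\tau\|D\psi\|_0\le\rho .
\end{equation}

By \eqref{kap}, the series $\sum_n(\int_0^\tau\lambda_n)^2$ diverges. Apply Lemma \ref{lower} with $a=0$ and a large set $I$ disjoint from $J$, and shift time by $T-\tau$. We obtain $\tilde K,\tilde f,\tilde u$, which do not involve the coordinates in $J$, such that on $[T-\tau,T]$
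\begin{gather*}
\M\tilde u=\tilde K(D\tilde u)+\tilde f,\quad\tilde u(T-\tau)=0,\quad\tilde K(0)=0,\\
0\le\tilde f\le b,\quad0\le\tilde u\le b\tau,\quad\|D\tilde u(T)\|_0>6\rho .
\end{gather*}
After truncating its values at a high level, we may assume that $\tilde K$ is bounded. Take a smooth $\chi$ on $\R^J$ with $\chi=0$ for $|p_J|\le\rho$ and $\chi=1$ for $|p_J|\ge2\rho$. Put
\[
\hat K(p)=K(p)+\chi(p_J)\tilde K(p).
\]
This function is Lipschitz, and $\hat K(Du)=K(Du)$.

Jumps that leave $O$ may switch the circuit off. We compensate for them by a feedback in the source. Let $\vartheta$ be the projection of $\R$ onto $[-1,1]$ and let $N>0$. On $[T-\tau,T]$, solve
\[
\M\hat u=\hat K(D\hat u)+g+\hat f,\qquad \hat f=\tilde f-b\,\vartheta\big(N(\hat u-u-\tilde u)\big),
\]
with $\hat u(T-\tau)=u(T-\tau)$. On $[0,T-\tau]$ set $\hat u=u$ and $\hat f=0$. Then $\hat u=u^{\hat K,0,g+\hat f}$, and $\hat f$ is a cylindrical source with $-b\le\hat f\le2b$. By comparison, $-b\tau\le\hat u-u\le2b\tau$.

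Let $v=u+\tilde u+3b\tau\psi+1/N$ and $W=\hat u-v$. At a point where $W>0$, we have $x_J\in O$ and $\hat f=\tilde f-b$. By \eqref{small}, at such a point
\[
\hat K(Dv)=K(Du+3b\tau D\psi)+\tilde K(D\tilde u),
\]
and therefore
\[
\M W\le[\hat K]_{\rm Lip}|DW|+3b\tau\big([K]_{\rm Lip}|D\psi|+|\M\psi|\big)-b\le[\hat K]_{\rm Lip}|DW| .
\]
Lemma \ref{max} gives $\hat u\le v$. The same argument gives $\hat u\ge u+\tilde u-3b\tau\psi-1/N$. Thus
\[
|\hat u(T,x)-u(T,x^0)-\tilde u(T,x)|\le1/N\quad\text{whenever } x_J=x^0 .
\]
For large $N$, it follows that $\|D\hat u(T)\|_0>6\rho$.

By Lemma \ref{clock}, this strict inequality persists with a time-independent $g'$ in place of $g+\hat f$, where $\|g'-g\|_0\le2b$. Finally, define $K'$ like $\hat K$, with $\tilde K$ replaced by a mollification. Regard $(K'-\hat K)(Du^{K',0,g'})$ as an additional source. By Lemma \ref{basic}(ii), the inequality persists if the mollification is fine enough.
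\end{proof}

\begin{theorem}\label{thmB}
\begin{enumerate}[(i)]
\item Assume \eqref{HS}. Let $K$ be Lipschitz on bounded sets, $F\in C_b(H;H)$, $g\in C_b(H)$ and $h\in C^1_b(H)$. Then \eqref{hjb} has a unique regular solution on $[0,T]$ for every $T>0$.
\item Assume that \eqref{HS} fails, and let $T,\e>0$. There exist $K\in C^\infty(H)$, with all derivatives bounded on bounded sets, and a uniformly continuous $g$ with $\|g\|_0\le\e$, such that the maximal solution of \eqref{hjb} with $F=0$ and $h=0$ satisfies
\[
T^*\le T,\qquad\lim_{t\uparrow T^*}\|Du(t)\|_0=\infty .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Suppose that $T^*<\infty$, and put $m(t)=\sup_{s\le t}\|Du(s)\|_0$. The source $f=\langle F,Du\rangle+g$ satisfies $\osc f(s)\le C(1+m(s))$. By \eqref{kap} and \eqref{HS}, $\Theta(\tau,0,1)$ is finite and tends to $0$ as $\tau\to0$. Also $\lambda_n(t)\le t^{-1}\int_0^t\lambda_n$. Fix $\tau<T^*/2$ with $q_0C\Theta(\tau,0,1)\le1/2$. In Lemma \ref{upper}, split the integral at $T^*-\tau$ and take the $\ell^2$ norm in $n$. This gives
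\[
\|Du(t)\|_0\le C'+m(t)/2,\qquad t\in[T^*-\tau,T^*[,
\]
with $C'$ independent of $t$. So $m$ is bounded, a contradiction.

(ii) Start with $K_0=0$ and $g_0(x)=\frac\e2\sin x_1$. The solution has nonzero gradient at time $T$. Choose $\rho_0>0$ with $3\rho_0<\|Du^{K_0,0,g_0}(T)\|_0$, and put $\rho_k=2^k\rho_0$. Lemma \ref{double} gives elementary pairs $(K_k,g_k)$ such that
\[
K_{k+1}=K_k\text{ on }\{|p|\le\rho_k\},\qquad\|Du^{K_k,0,g_k}(T)\|_0>3\rho_k .
\]
Let $C_k$ be the constant of Lemma \ref{basic}(ii) for $K_k$. At step $k$ we can require
\[
\|g_{k+1}-g_k\|_0\le2^{-k-1}\min\Big\{\frac\e2,\ \min_{j\le k}\frac{\rho_j}{C_j}\Big\}.
\]
Put $K=\lim K_k$ and $g=\lim g_k$. Then $K=K_k$ on $\{|p|\le\rho_k\}$, $\|g\|_0\le\e$, and $C_k\|g-g_k\|_0\le\rho_k$. Suppose that $u$ is a regular solution on $[0,T]$, and choose $k$ with $\|Du\|_0\le\rho_k$. Then $u=u^{K_k,0,g}$, so $\|Du(T)\|_0>3\rho_k-\rho_k$. This is a contradiction.
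\end{proof}

\begin{remark}
In (ii), Lemma \ref{upper} gives $\|\partial_nu(t)\|_0\le C\e\kappa_n$ for all $t<T^*$. So the partial derivatives stay uniformly bounded, and only the sum of their squares blows up.
\end{remark}

\section{Mild solutions for concave Hamiltonians}

We conclude by showing that blow-up cannot occur when $K$ is concave. The key is a smoothing estimate whose constant depends on neither $K$ nor the number of coordinates involved. We say that $\phi$ is \emph{$(m,\delta)$-Lipschitz} if $\phi(x+v)-\phi(x)\le m|v|+\delta$ for all $x,v$.

\begin{lemma}\label{conc}
Let $K$ be concave and Lipschitz on bounded sets. Let $u$ be regular on $[0,t_0+\theta]$, where $t_0,\theta>0$, with $\M u=K(Du)+f$ and $\|Du\|_0\le1$. Suppose that $u(t_0)$ is $(m,\delta)$-Lipschitz, with $m\in[0,1]$, and let $\e\in\,]0,1]$. Then $u(t_0+\theta)$ is $(m',2\theta\|f\|_0)$-Lipschitz, where
\[
(m')^2=\min\{1,\ m^2+3\e+C\delta(\e^2\theta)^{-\gamma}\}
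\]
and $C$ depends only on $\alpha,\gamma,\bar C$.
\end{lemma}
\begin{proof}
\emph{Step 1: a splitting scheme.} Let $L$ be the Lipschitz constant of $K$ on $\{|p|\le2\}$, and put $\ell(w)=\sup_{|p|\le2}\{K(p)-\langle w,p\rangle\}$. By concavity, $K(p)=\min_{|w|\le L}\{\langle w,p\rangle+\ell(w)\}$ for $|p|\le1$. With $\tau=\theta/N$, define
\[
S\phi(x)=\inf_{|w|\le L}\{\phi(x+\tau w)+\tau\ell(w)\},\qquad\phi_0=u(t_0),\quad\phi_{j+1}=P_\tau S\phi_j .
\]
By Lemma \ref{step}, $Su(t)=u(t)+\tau K(Du(t))+o(\tau)$ uniformly for $t\ge t_0$. Since $P_\tau S$ is nonexpansive in the supremum norm, the same lemma gives
\[
\|\phi_N-u(t_0+\theta)\|_0\le\theta\|f\|_0+o(1)\quad\text{as }N\to\infty .
\]
Each $\phi_j$ belongs to $C^1_b(H)$ and is $1$-Lipschitz. It is enough to bound $D\phi_N$ for large $N$.

Let $r>0$, to be chosen later, and put $\rho=\e r$ and $\varphi(v)=m(|v|^2+\rho^2)^{1/2}$. Then $|D\varphi|\le m$ and $D^2\varphi\le1/\rho$. For $\mu\in[\rho,r]$ consider the property
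\begin{equation}\label{inv}
\phi(x+v)-\phi(x)+\mu\big(|D\phi(x)|^2-m^2-\e\big)\le\varphi(v)+\delta+\rho\quad\text{for all }v .
\end{equation}
It holds for $\phi_0$ at every $x$, with $\mu=\rho$. We shall increase $\mu$ at each step of the scheme.

Suppose that $\phi_j$ satisfies \eqref{inv} everywhere. Its gradient has relatively compact range, so $\phi_j$ is weakly sequentially continuous. Thus the infimum defining $S\phi_j(x)$ is attained at some $w$. We have
\[
S\phi_j(x+v)-S\phi_j(x)\le\phi_j(x+\tau w+v)-\phi_j(x+\tau w)\quad\text{for all }v.
\]
Hence any partial derivative of $S\phi_j$ that exists at $x$ equals that of $\phi_j$ at $x+\tau w$. So $\phi=S\phi_j$ satisfies \eqref{inv} wherever all its partial derivatives exist, with $D\phi=(\partial_n\phi)_n$ and $|D\phi|\le1$. By Fubini's theorem, for each $x$ the point $Y=e^{\tau A}x+\xi(\tau)$ is almost surely of this kind.

\emph{Step 2: the effect of the noise.} Fix $x,v$, and put
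\[
v'=e^{\tau A}v,\qquad p=\E D\phi(Y),\qquad V=|D\phi(Y)-p|^2 .
\]
Let $\Sigma\ge0$ be the right-hand side minus the left-hand side of \eqref{inv} at $(Y,v')$. Taking expectations, and using $\varphi(v')\le\varphi(v)$, we get
\begin{equation}\label{avg}
\phi_{j+1}(x+v)-\phi_{j+1}(x)+\mu(|p|^2-m^2-\e)+\E[\Sigma+\mu V]\le\varphi(v)+\delta+\rho .
\end{equation}

Let $\Lambda=r^{-1/\gamma}$ and $I=\{n:\gamma_n\le\Lambda\}$, a finite set. In the rest of the proof, $c$ and $C$ depend only on $\alpha,\gamma,\bar C$. By Hypothesis \ref{hyp}(ii), $\beta_n^\alpha r^{-\alpha}\ge\bar C^\alpha\Lambda$ for $n\in I$. Hence, for small $\tau$, the density of $\xi_n(\tau)$ on $[r,2r]$ is at least $c\Lambda\tau/r$. Also, with probability at least $1/2$, $|\xi_i(\tau)|<r$ for all $i\in I$.

For $n\in I$, let $\E_n$ be the expectation under the following product law. The coordinate $\xi_n$ is uniform on $[r,2r]$, the other coordinates in $I$ are conditioned on $|\xi_i|<r$, and those outside $I$ are unchanged. These laws have disjoint supports up to null sets, and densities at most $C/(\Lambda\tau)$. Thus
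\begin{equation}\label{disj}
\sum_{n\in I}\E_n\Xi\le\frac C{\Lambda\tau}\E\,\Xi\quad\text{for every }\Xi\ge0 .
\end{equation}
Fix a smooth probability density $\chi$ supported in $(1,2)$, and put $\chi_n=\chi(\xi_n/r)$ and
\[
A_n=\E_n[\chi_n\partial_n\phi(Y)],\qquad B_n=\E_n[\chi_n\partial_n\phi(Y+v')] .
\]
We compare $p_n$, $A_n$, $B_n$ and $\partial_n\varphi(v')$ in turn. First, $|p_n-A_n|^2\le C\E_nV$.

Second, $\phi(Y+v')-\phi(Y)$ differs from a constant by $-\Sigma-\mu(|D\phi(Y)|^2-|p|^2)$. Integrating by parts in $\xi_n$ gives $|A_n-B_n|\le Cr^{-1}\E_n[\Sigma+\mu V^{1/2}]$. Since also $|A_n-B_n|\le2$ and $\mu\le r$,
\[
|A_n-B_n|^2\le C\E_n[\Sigma/r+V].
\]

Third, \eqref{inv} at $(Y,v'+\sigma e_n)$ gives, for all $\sigma\in\R$,
\[
\phi(Y+v'+\sigma e_n)-\phi(Y+v')\le\Sigma+\sigma\partial_n\varphi(v')+\sigma^2/(2\rho).
\]
The function $\sigma\mapsto\E_n[\chi_n\phi(Y+v'+\sigma e_n)]$ has derivative $B_n$ at $0$ and second derivative bounded by $C/r$. Therefore $\sigma(B_n-\partial_n\varphi(v'))\le C\E_n\Sigma+C\sigma^2/\rho$. Optimizing in $\sigma$,
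\[
|B_n-\partial_n\varphi(v')|^2\le C\E_n\Sigma/\rho .
\]

We sum the three estimates over $n\in I$. By \eqref{disj}, $|D\varphi|\le m$ and $\rho\le\mu\le r$,
\begin{equation}\label{low}
\E[\Sigma+\mu V]\ge c\Lambda\tau\rho\,\big((|p_I|-m)^+\big)^2 .
\end{equation}

\emph{Step 3: conclusion.} Put $p'=D\phi_{j+1}(x)=e^{\tau A}p$. For $\Lambda\tau\le1/2$ we have $|p|^2\ge|p'|^2+\Lambda\tau|p-p_I|^2$. Let $y=(|p'|-m)^+$. Then $y\le(|p_I|-m)^++|p-p_I|$, so \eqref{low} implies
\[
\mu|p|^2+\E[\Sigma+\mu V]\ge\mu|p'|^2+c_0\Lambda\tau\rho\,y^2,
\]
where $c_0>0$ depends only on $\alpha,\gamma,\bar C$. Moreover, $|p'|^2-m^2-\e\le2y-\e\le y^2/\e$. By \eqref{avg}, $\phi_{j+1}$ satisfies \eqref{inv} with $\mu$ increased by any amount between $0$ and $c_0\e^2r\Lambda\tau$.

Now choose $r=(c_0\e^2\theta)^\gamma$, so that $c_0\e^2r\Lambda\tau=r/N$. Then $\phi_N$ satisfies \eqref{inv} with $\mu=r$. Taking $v=0$ gives
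\[
|D\phi_N|^2\le m^2+\e+(\delta+2\rho)/r=m^2+3\e+\delta/r .
\]
We let $N\to\infty$ to finish the proof.
\end{proof}

\begin{theorem}\label{thmC}
Let $K$ be concave or convex, and Lipschitz on bounded sets. Let $F\in C_b(H;H)$, $g\in C_b(H)$ and $h\in C^1_b(H)$. Under Hypothesis \ref{hyp} alone, \eqref{hjb} has a unique regular solution on $[0,T]$ for every $T>0$.
\end{theorem}
\begin{proof}
Replacing $u$ by $-u$ if necessary, we assume that $K$ is concave. Suppose that $T^*<\infty$. Fix $t_*<\min\{1,T^*/2\}$ and let $t\in[T^*-t_*,T^*[$. Put $M(t)=1+\sup_{s\le t}\|Du(s)\|_0$.

On $[0,t]$, the function $u/M(t)$ has gradient at most $1$. It solves an equation with a concave Hamiltonian and a source bounded by $C_F=\|F\|_0+\|g\|_0$. We apply Lemma \ref{conc} successively on the intervals $[t-2^{-k}t_*,t-2^{-k-1}t_*]$, $k\ge0$, whose lengths are $\theta_k=2^{-k-1}t_*$. We take
\[
\e_k=\theta_k^{\sigma},\qquad\sigma=\frac{1-\gamma}{1+2\gamma}>0 ,
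\]
so that $\theta_k(\e_k^2\theta_k)^{-\gamma}=\theta_k^\sigma$.

We can start with $m_0=0$ and $\delta_0=C(t_*)/M(t)$, because $u$ is bounded on $[0,T^*-t_*]\times H$. For $k\ge1$ we have $\delta_k=4C_F\theta_k$. Summing the increments of $m_k^2$, we find
\[
m_k^2\le Ct_*^\sigma+C'(t_*)/M(t)\quad\text{for all }k,
\]
where $C$ does not depend on $t_*$ or $t$. Choose $t_*$ so that $Ct_*^\sigma\le1/4$, and let $k\to\infty$. Since $\delta_k\to0$, we obtain
\[
\|Du(t)\|_0\le M(t)/2+C'(t_*),\qquad t\in[T^*-t_*,T^*[ .
\]
Hence $M$ is bounded on $[0,T^*[$, a contradiction.
\end{proof}

\end{document}
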